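# How many snapshots reveal that an associative network is dense? The $N^{2/3}$ threshold of the relativistic Hopfield model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In its ergodic region, the relativistic Hopfield network has the same order parameters and the same Gaussian overlap fluctuations as a classical Hopfield network at a renormalized temperature. We ask how many equilibrium configurations ("snapshots") are needed to tell the two apart when the stored patterns are unknown. For $N$ neurons and $\alpha N$ Gaussian patterns, the threshold is of order $N^{2/3}$, at every load and throughout the ergodic region. We compute the limiting total variation distance across the threshold and show that a simple statistic of three-replica overlaps is asymptotically optimal among all tests. The same threshold governs the estimation of the temperature. The results extend to general smooth functions of the Hopfield energy and use no replica-symmetry assumption.

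## 1. Introduction

The equilibrium theory of the Hopfield model at high storage began with the replica computation of Amit, Gutfreund and Sompolinsky [4]. Its ergodic region was later treated rigorously [5, 6], and the existence and value of the limiting free energy have recently been obtained at all temperatures [7, 8, 9]. Dense networks [3], whose neurons interact in groups of more than two, are less well understood. The "relativistic" network of [2] is one example: its cost function is a square root whose expansion contains interactions of every even order.

Agliari, Alemanno, Barra and Fachechi [1] studied this network at high storage, together with the whole class of cost functions that depend on the squared norm of the Mattis magnetizations. Their self-consistency equations and overlap fluctuations are those of the classical model, with $\beta$ replaced by an effective value $\beta K$. Each ergodic relativistic network therefore has a pairwise *twin* which, at this level of description, looks the same.

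This raises a question. Can the many-body interactions be seen in the neural activity at all, and if so, how much activity must be recorded? An observer who knows the patterns can measure the energy, and then any diverging number of snapshots is enough. We consider an observer who sees only $M$ independent snapshots. We prove that if $M/N^{2/3}\to s$, the total variation distance between the data produced by the two networks tends to

$$2\Phi\big(\tfrac12\gamma s^{3/2}\big)-1,$$

where $\Phi$ is the standard normal distribution function and $\gamma>0$ is explicit. Below the threshold no test does better than guessing, whatever its computational cost. We work with Gaussian patterns, as [1] does for all non-retrieved patterns.

Whether pairwise models suffice to describe recorded activity is a familiar question in neuroscience [10]. The closest theoretical works that we know of estimate the temperature when the couplings are known [11], or recover the patterns of classical [12] and dense [13] networks from samples. We know of no earlier threshold for detecting the nonlinearity of the cost function when extensively many patterns are hidden.

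Several of our ingredients have precedents. The dependence of fluctuations on the ensemble goes back to [14]. Our statistic is an overlap version of the degree-variance and signed-subgraph tests for random graphs [15, 16]. The a priori bounds adapt a conditioned second-moment method for spiked Wishart matrices [17] and Talagrand's idea of controlling the gradient of the free energy by two replicas [18]. The main new step is a Guerra-type interpolation applied to the probability of an *arbitrary* event involving $N^{2/3}$ replicas.

Sec. 2 introduces the model and its twin. Sec. 3 takes the fluctuation theory one order beyond the Gaussian one, where the two networks differ. Sec. 4 develops the interpolation, and Sec. 5 derives the threshold. Sec. 6 concludes, and Appendix A contains the a priori bounds.

## 2. The relativistic Hopfield network and its classical twin

**Definition 1.** Fix $\alpha>0$, let $P=\lfloor\alpha N\rfloor$, and let $\xi$ be a $P\times N$ matrix of independent standard Gaussians. For $\sigma\in\{-1,1\}^N$ and a function $F$ on $[0,\infty)$, set

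$$m(\sigma)=\frac{\xi\sigma}N,\qquad X(\sigma)=|m(\sigma)|^2,\qquad w(\sigma)=e^{NF(X(\sigma))},\qquad Z=\sum_\sigma w(\sigma),\qquad \omega(\sigma)=\frac{w(\sigma)}Z .$$

We call $F$ the *cost*; it includes the inverse temperature. The classical and relativistic networks are

$$F^{\rm cl}_\beta(X)=\frac{\beta X}2,\qquad F^{\rm rel}_{\beta,\lambda}(X)=\frac\beta\lambda\sqrt{1+\lambda X}\quad(\lambda>0).$$

**Definition 2.** We write $\Omega$ for the average over independent replicas $\sigma^1,\sigma^2,\dots$ drawn from $\omega$, and $\Omega_T$ for the average over only the replicas labelled by $T$. The average over $\xi$ is $\mathbb E$. The *law of $M$ snapshots* is

$$\mathbb P_F(A)=\mathbb E\,\Omega(1_A),\qquad A\subseteq(\{-1,1\}^N)^M .$$

**Definition 3.** Let $J(X)=\frac12\big(X-\alpha-\alpha\log\frac X\alpha\big)$ and $\varphi=F-J$. A smooth cost with $\limsup_{X\to\infty}F(X)/X<1/2$ is *ergodic* if $\varphi$ has a unique global maximizer $x$, with $\varphi''(x)<0$ and $\alpha<x<\alpha+\sqrt\alpha$. We then put

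$$v=-\frac1{\varphi''(x)},\qquad u=\frac x\alpha-1,\qquad \kappa=\alpha u^2\in(0,1),\qquad \chi=\frac1{1-\kappa},\qquad \beta_*=2F'(x)=\frac u{1+u}.$$

The *twin* of $F$ is $F^{\rm cl}_{\beta_*}$. It is ergodic with the same $x$, and its value of $v$ is $v_*=2x^2/\alpha$.

The quantities $x$ and $\beta_*$ are called $X$ and $\beta K$ in [1]. The next proposition shows that Definition 3 gives exactly the ergodic region found there.

**Proposition 1.** *The cost $F^{\rm rel}_{\beta,\lambda}$ is ergodic if and only if*

$$0<\beta<\beta_c=\frac{\sqrt{1+\lambda(\alpha+\sqrt\alpha)}}{1+\sqrt\alpha}.$$

*In that case*

$$\beta=\Big(1-\frac\alpha x\Big)\sqrt{1+\lambda x},\qquad \frac{v_*}v=1+\frac{\lambda ux}{2(1+\lambda x)}. \tag{2.1}$$

*Proof.* For $\beta>0$ the function $\varphi$ is strictly concave, and the first equation is $\varphi'(x)=0$. Its right-hand side increases with $x>\alpha$, vanishes at $\alpha$, and equals $\beta_c$ at $\alpha+\sqrt\alpha$. The second equation follows from $F''(x)=-\lambda\beta_*/(4(1+\lambda x))$. ∎

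**Definition 4.** Let $Q=(q_{ab})$ and $S=(S_{ab})$, where $q_{ab}=\sigma^a\cdot\sigma^b/N$ and $S_{ab}=m(\sigma^a)\cdot m(\sigma^b)$. Write $X_a=S_{aa}$. The rescaled fluctuations are

$$y_{ab}=\sqrt N(S_{ab}-x\delta_{ab}),\qquad\text{and, for }a\ne b,\qquad \theta_{ab}=\sqrt Nq_{ab},\qquad e_{ab}=\frac{\theta_{ab}^2-\chi}{\sqrt2\,\chi}.$$

For a function $f$ of $\xi$ and $k$ replicas, $U[f]$ is the sum of $f(\sigma^{a_1},\dots,\sigma^{a_k})$ over all $k$-tuples of distinct labels in $\{1,\dots,M\}$. Our test statistic, which depends only on the snapshots, is

$$W=(2M^3)^{-1/2}\,U[e_{12}e_{13}]. \tag{2.2}$$

**Remark 1.** The exponent $2/3$ can be guessed as follows. The energy $X_a$ of a snapshot fluctuates by $\sqrt{v/N}$, and this shifts the mean of every $e_{ab}$ by a comparable amount. The row sum $\sum_be_{ab}$ thus carries a signal of size $M/\sqrt N$ in noise of size $\sqrt M$, which changes its variance by a fraction of order $M/N$. With $M$ rows, this becomes visible when $M/N\approx M^{-1/2}$. Most of the work below goes into proving that nothing else in the data is more informative.

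## 3. Fluctuation theory beyond the Gaussian order

Fix $\alpha<\underline x<x<\bar x<\alpha+\sqrt\alpha$. Call an ergodic cost *truncated* if it equals a constant $F_\infty<\varphi(x)$ outside $[\underline x,\bar x]$. Every ergodic $F$ has a truncation $\phi F+(1-\phi)F_\infty$ with the same $x$ and $v$. Here $\phi$ is a smooth $[0,1]$-valued bump supported in $[\underline x,\bar x]$ and equal to $1$ near $x$, and $F_\infty$ is sufficiently negative.

Proposition 3(d) will show that truncation does not affect our theorems, so **in the proofs all costs are truncated**. Every estimate is uniform along a segment $F_t=(1-t)F_0+tF_1$ of truncated costs with the same $x$, because $\varphi_t$ is the same convex combination of $\varphi_0$ and $\varphi_1$. Since $NX(\sigma)$ is a chi-square variable, Laplace's method gives $\mathbb Ew\asymp e^{N\varphi(x)}$.

**Definition 5.** Put $\hat Z=Z/\mathbb EZ$ and $\ell=\log\hat Z$. For a function $f$ of $\xi$ and $n$ replicas, set

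$$\nu_n(f)=\mathbb E[\hat Z^n\Omega(f)],\qquad \langle f\rangle_L=\mathbb E[1_{|\ell|\le L}\,\Omega(f)].$$

Let $\mathbf z$ collect the $\theta_{ab}$ with $a<b\le n$ and the $y_{ab}$ with $a\le b\le n$. Let $B_n=\{|\mathbf z|_\infty\le\log N\}$. Let $\mathsf E$ be the expectation under the Gaussian density proportional to

$$\exp\Big(-\sum_a\frac{y_{aa}^2}{2v}-\sum_{a<b}\Big[\frac{\theta_{ab}^2}{2\chi}+\frac\alpha{2x^2}\Big(y_{ab}-\frac{x^2}\alpha\theta_{ab}\Big)^2\Big]\Big). \tag{3.1}$$

The *graph* of a monomial in $\mathbf z$ has one edge $ab$ for each factor $\theta_{ab}$ or $y_{ab}$. A factor $y_{aa}$ gives a loop.

**Proposition 2.** *For fixed $n$ and every polynomial $\Pi$ in $\mathbf z$,*

$$\nu_n(\Pi1_{B_n})\sim\Lambda_N\,\mathsf E\Big[\Pi\,\exp\sum_{\mathfrak m}c_{\mathfrak m}N^{-{\rm ord}(\mathfrak m)}\mathfrak m\Big]. \tag{3.2}$$

*This means that expanding the exponential and keeping the products of total order at most $k$ leaves an error $o(N^{-k})$. The factor $\Lambda_N$ and the coefficients $c_{\mathfrak m}$ are bounded and independent of $\Pi$. The monomials $\mathfrak m$ are of two kinds:*

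- *principal ones, of degree $D\ge3$ and order $D/2-1$, whose graph is connected and has even degree at every vertex;*
- *secondary ones, of degree $D\ge1$ and order at least $D/2$.*

*All orders are multiples of $1/2$.*

*Proof.* For fixed spins, $NS$ is a Wishart matrix with covariance $Q$. For invertible $Q$, the density of $(Q,S)$ under $\nu_n$ is therefore proportional to

$$\pi_N(Q)\,\frac{(\det S)^{(P-n-1)/2}}{(\det Q)^{P/2}}\exp\Big(-\frac N2{\rm tr}\,Q^{-1}S+N\sum_aF(S_{aa})\Big), \tag{3.3}$$

where $\pi_N$ is the law of $Q$ for uniform spins.

Under $\pi_N$, the vector $(Nq_{ab})_{a<b}$ is a sum of $N$ independent copies of $(\varepsilon_a\varepsilon_b)_{a<b}$, where the $\varepsilon_a$ are uniform signs. This vector has identity covariance. The point probabilities of a sum of i.i.d. bounded nondegenerate lattice vectors have an Edgeworth expansion to every order [19, Thm. 22.1]. Apply it to the exponentially tilted law with mean $Q$. For $Q$ near $I$ the tilted laws have a common finite support and weights bounded below, so the errors are uniform. On the lattice carrying $Q$, and for every $k$, we get

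$$\pi_N(Q)=c_nN^{-n(n-1)/4}e^{-NR(Q)}\Big(\sum_{j<k}p_j(Q)N^{-j}+O(N^{-k})\Big).$$

The $p_j$ are smooth and $p_0(I)=1$. The smooth function $R(Q)$ is the least relative entropy, with respect to uniform signs, of a law with correlation matrix $Q$.

Near $(I,xI)$, the density (3.3) is thus a smooth positive prefactor times $e^{N\Psi}$, where

$$\Psi(Q,S)=-R(Q)+\frac\alpha2\log\frac{\det S}{\det Q}-\frac12{\rm tr}\,Q^{-1}S+\sum_aF(S_{aa}).$$

The point $(I,xI)$ is critical. In the quadratic part of $N\Psi$, each loop contributes $\frac12\varphi''(x)y_{aa}^2$ and each edge contributes

$$\Big(\frac\alpha2-x-\frac12\Big)\theta_{ab}^2+\theta_{ab}y_{ab}-\frac\alpha{2x^2}y_{ab}^2 .$$

This is the exponent in (3.1). The higher Taylor terms of $N\Psi$ are the principal monomials. The Taylor terms of the logarithm of the prefactor are the secondary ones. The remaining constant is bounded, by Stirling's formula and $\mathbb Ew\asymp e^{N\varphi(x)}$.

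The function $\Psi$ is invariant under $\sigma^a\to-\sigma^a$, so all vertex degrees are even. It is also additive over the blocks of block-diagonal $(Q,S)$. For $R$, this follows from superadditivity of relative entropy and from taking products of symmetric optimizers. Hence no disconnected monomial occurs.

On $B_n$, each Taylor remainder is bounded by the next power of $N^{-1/2}$ times a power of $\log N$. The variables $\theta_{ab}$ run over a lattice of mesh of order $N^{-1/2}$. By Poisson summation, the normalized lattice sum of a polynomial times a Gaussian equals its integral up to $O(e^{-cN})$. Finally, the Gaussian contribution of $B_n^c$ is $O(N^{-\infty})$, that is, smaller than every power of $N$. ∎

The next proposition, proved in Appendix A, turns this annealed expansion into quenched estimates.

**Proposition 3.** *For a truncated cost and fixed $n\ge2$, $p$ and $L$:*

*(a) $\mathbb E\ell^2\le C$.*

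*(b) $\langle|\mathbf z|^p\rangle_L\le C$.*

*(c) Let $\Pi$ be a polynomial in $\mathbf z$ of fixed degree, with coefficients $O(N^C)$, such that $\Omega(\Pi)\ge0$ for every $\xi$. Then $\langle\Pi\rangle_L\le e^{nL}\nu_n(\Pi1_{B_n})+O(N^{-\infty})$.*

*(d) With probability tending to one, the Gibbs measures of an ergodic cost and of its truncation are within $e^{-cN}$ in total variation.*

By (d), truncation has no effect in the limit on the law of $M\le N$ snapshots, or on Gibbs averages of polynomially bounded functions.

**Definition 6.** Put $\|f\|=\langle f^2\rangle_L^{1/2}$. We write $f=\mathcal O(\epsilon_N)$ if $\langle|f|^p\rangle_L^{1/p}\le C_{p,L}\epsilon_N$ for all $p$ and $L$. Such bounds can be multiplied, and they are preserved by every $\Omega_T$. For $h_{1c}=h(\theta_{1c},y_{1c})$, put $h^\circ_{1c}=h_{1c}-\Omega_c(h_{1c})$.

By Proposition 3(a), if $\|f\|\to0$ for every $L$, then $f\to0$ in probability.

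**Lemma 1.**

*(i) If $\Pi$ is a polynomial in $(\theta_{0a},y_{0a})_{1\le a\le k}$, then $\Omega_0(\Pi)=\mathsf E\Pi+\mathcal O(N^{-1/2})$.*

*(ii) If $h$ is a quadratic form and $f=\mathcal O(\epsilon_N)$ does not depend on $\sigma^c$, then $\|\Omega_1(h^\circ_{1c}f)\|=O(\epsilon_NN^{-1/2})$.*

*(iii) $\|\Omega(y_{11}^j)\|=O(N^{-1/4})$ for odd $j$, and $\|\Omega(y_{11}^2)-v\|=O(N^{-3/4})$.*

*Proof.* We start with a counting rule. Let $E$ be a simple graph without triangles. For $e\in E$, let $h_e$ be a polynomial in $(\theta_e,y_e)$ that is $\mathsf E$-orthogonal to all polynomials of degree less than $D_e$. Then

$$\nu_n\Big(1_{B_n}\prod_{e\in E}h_e\Big)=O\big(N^{-\sum_eD_e/4}\big). \tag{3.4}$$

Indeed, different edges are independent under $\mathsf E$, so a product of monomials contributes to (3.2) only if it has at least $D_e$ factors on each $e$. A monomial $\mathfrak m$ has at most $4\,{\rm ord}(\mathfrak m)$ factors on $E$. For secondary monomials, and for principal ones of degree at least $4$, this follows from the degree alone. A principal cubic is a triangle, a double edge with a loop, or a triple loop, so it has at most two factors on $E$. This proves (3.4).

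(i) Expand $\Pi-\mathsf E\Pi$ in products of Hermite polynomials, one for each edge. Terms of odd total degree vanish under $\Omega_0$, because $\omega(-\sigma)=\omega(\sigma)$. For a term of total degree $D\ge2$, write the $2p$-th power of its $\Omega_0$-average using $2p$ copies of $\sigma^0$. The result is a product over a bipartite graph, of total degree $2pD$. By (3.4) and Proposition 3(c), its $\langle\cdot\rangle_L$-average is $O(N^{-p})$.

(ii) Let $H$ be the symmetric operator on $L^2(\omega)$ with kernel $h-\mathsf Eh$. The trace of $H^4$ is the Gibbs average of a product over a 4-cycle, with every $D_e=2$. Hence $\langle\|H\|_{\rm op}^4\rangle_L=O(N^{-2})$. Centering in $\sigma^c$ is a contraction, so

$$\Omega\big([\Omega_1(h^\circ_{1c}f)]^2\big)\le\|H\|_{\rm op}^2\,\Omega(f^2).$$

The Cauchy–Schwarz inequality gives the claim.

(iii) Apply Proposition 3(c) to $y_{11}^jy_{22}^j$ and to $(y_{11}^2-v)(y_{22}^2-v)$. In the first case the term of order zero in (3.2) vanishes, which suffices.

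In the second case a contributing product must have positive even degree in both $y_{11}$ and $y_{22}$. A single monomial of order at most $1$ cannot do this, because $y_{11}^2y_{22}^2$ is disconnected. Nor can two monomials of order $1/2$, because each contains at most one of these two variables, and to an odd power. The expansion therefore starts at order $3/2$ or later. ∎

By (3.1), the Gaussian fluctuations of the overlaps do not depend on $v$. The next correction does.

**Theorem 1.** *For every ergodic cost, in probability,*

$$\sqrt N\,\Omega(e_{12})\to0,\qquad N\,\Omega(e_{12}e_{13})\to d:=\chi^3\kappa^2(1+u)^2+\tfrac12\chi^2u^2v. \tag{3.5}$$

*Proof.* These observables depend only on $Q$, so we first integrate out $S$. By Gaussian decay, letting $S$ range over a small fixed neighbourhood of $xI$ changes $\nu_n(\Pi1_{B_n})$ by $O(N^{-\infty})$. Laplace's method with parameter $Q$ then gives (3.2) in the variables $\theta$ alone. The principal monomials now come from the local maximum $\Psi^*(Q)=\max_S\Psi(Q,S)$, which inherits the sign symmetry and block additivity of $\Psi$.

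Put $q=Q-I$, and first replace $F$ by its tangent at $x$. The maximizer is then

$$S^*=\alpha(Q^{-1}-\beta_*I)^{-1}=x(I+q)(I-uq)^{-1},$$

and the maximum is $-R(Q)-\frac\alpha2\log\det(I-uq)$ plus a constant. Moreover,

$$S^*_{aa}=x+\Delta_a+O(|q|^3),\qquad \Delta_a=\tfrac12uv_*\sum_{b\ne a}q_{ab}^2 .$$

Restoring the curvature $F''(x)=1/v_*-1/v$ moves the maximizer by $O(|q|^2)$. Up to $O(|q|^5)$, it adds to the maximum

$$\sum_a\max_{\tau}\Big[-\frac{(\tau-\Delta_a)^2}{2v_*}+\frac{F''(x)}2\tau^2\Big]=\frac{u^2(v-v_*)}8\sum_a\Big(\sum_{b\ne a}q_{ab}^2\Big)^2 .$$

For three replicas, $R$ is the uniform average of $(1+h)\log(1+h)$, where $h=\sum_{a<b}q_{ab}\varepsilon_a\varepsilon_b$. Collecting terms, the coefficients of $q_{12}q_{13}q_{23}$ and of $q_{12}^2q_{13}^2$ in $\Psi^*$ are

$$c_3=1+\kappa u,\qquad c_4=\tfrac12(\kappa u^2-1)+\tfrac14u^2(v-v_*).$$

Now take $h_{ab}=e_{ab}$ in (3.4), and consider the terms of order exactly $|E|/2$. In such a term each monomial has exactly $4\,{\rm ord}(\mathfrak m)$ factors on $E$, and each edge of $E$ occurs exactly twice. The only monomials available are triangles with two edges in $E$ and connected quartics supported on $E$.

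For $E=\{12,34\}$ there is no such term. Hence $\nu_4(e_{12}e_{34}1_{B_4})=o(1/N)$, and Proposition 3(c) gives the first claim.

For $E=\{12,13\}$ the terms are $\theta_{12}^2\theta_{13}^2$ and the square of the triangle. Since $\mathsf E[e_{12}\theta_{12}^2]=\sqrt2\chi$, the coefficient of $1/N$ is

$$2\chi^2\big(c_4+\tfrac12\chi c_3^2\big).$$

Using $u^2v_*=2\kappa(1+u)^2$, this equals $d$. For $E=\{12,13,45,46\}$ the terms factor over the two components, and the coefficient of $N^{-2}$ is $d^2$. Therefore

$$\nu_6\big((Ne_{12}e_{13}-d)(Ne_{45}e_{46}-d)1_{B_6}\big)\to0,$$

and Proposition 3(c) gives $\|N\Omega(e_{12}e_{13})-d\|\to0$. ∎

## 4. An interpolation scheme for the law of the snapshots

We now let the number of replicas grow. The first lemma is the usual variance bound for $U$-statistics [20], and holds for every $M$.

**Lemma 2.** *For a function $f$ of $\xi$ and $k$ replicas,*

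$$\|U[f]\|\le C_k\sum_{T\subseteq\{1,\dots,k\}}M^{(k+|T|)/2}\,\|\Omega_Tf\| .$$

*Proof.* Expand the square. There are $O(M^{k+j})$ pairs of tuples in which each tuple has exactly $j$ labels not shared with the other. Average over those labels first and apply the Cauchy–Schwarz inequality. ∎

**In the rest of this section, $M/N^{2/3}\to s\in(0,\infty)$.** In particular, $MN^{-3/4}$, $M^2N^{-3/2}$ and $M^{5/2}N^{-2}$ all tend to zero. Put

$$W^\circ=(2M^3)^{-1/2}\,U[e^\circ_{12}e^\circ_{13}].$$

**Proposition 4.** *For every $k$, $\Omega((W^\circ)^k)$ converges in $\|\cdot\|$ to the $k$-th moment of a standard Gaussian. Under $\mathbb P_F$, the statistic $W$ converges in law to $\mathcal N(ds^{3/2}/\sqrt2,\,1)$.*

*Proof.* Expand $(W^\circ)^k$ as a sum over $k$ triples $(a;b,c)$, each with a centre $a$ and two leaves. If the label of a leaf occurs only once, the term vanishes. If the label of a centre occurs only once, averaging over it gives $\Omega_a(e^\circ_{ab}e^\circ_{ac})=\mathcal O(N^{-1/2})$ by Lemma 1(i). A nonvanishing term with $j$ such centres has at most $(3k+j)/2$ distinct labels. These terms therefore contribute $\mathcal O((M/N)^{j/2})$ in total.

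It remains to consider terms in which every label occurs exactly twice. By repeated use of Lemma 1(i), we may replace $e^\circ$ by $e$ and $\Omega$ by $\mathsf E$. The result vanishes unless every edge occurs twice. The centre of a triple belongs to only one other triple, which must then contain both of its edges. So the triples are paired, with two orders of the leaves for each pair. This gives the Gaussian moments.

Next, let $\delta_1=\Omega_2(e_{12})=\mathcal O(N^{-1/2})$ and write

$$e_{12}e_{13}=e^\circ_{12}e^\circ_{13}+\delta_1(e^\circ_{12}+e^\circ_{13})+\delta_1^2 .$$

By Lemmas 1(ii) and 2, the contribution of the middle term to $W$ has norm at most

$$CM^{-1/2}\|U[\delta_1e^\circ_{12}]\|=O\big(\sqrt{M/N}\big).$$

The last term contributes $M^{3/2}\Omega(\delta_1^2)/\sqrt2$, up to an error of norm $O(M/N)$. Since $\Omega(\delta_1^2)=\Omega(e_{12}e_{13})$, Theorem 1 gives the stated limit conditionally on $|\ell|\le L$. Let $L\to\infty$. ∎

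To show that $W$ is optimal, we integrate by parts in the patterns while keeping the snapshots fixed.

**Definition 7.** Put $K_c=2F'(X_c)=\beta_*+\mathcal O(N^{-1/2})$. For $b\in\{1,2\}$ and $c>b$, define

$$\nabla_b=\frac1{\sqrt N}\sum_{i,\mu}m_\mu(\sigma^1)\,\sigma_i^b\frac\partial{\partial\xi_i^\mu},\qquad g_{bc}=K_c\,y_{1c}\,\theta_{bc},\qquad \bar g_b=\Omega_c(g_{bc}),\qquad r_{bc}=g_{bc}-\bar g_b,$$

$$\eta_1=\sqrt N\Big((1-K_1)X_1-\frac PN\Big),\qquad \eta_2=(1-K_2)\,y_{12}-\Big(\frac PN+K_1X_1\Big)\theta_{12}.$$

For a function $f$ of $\xi$ and $k\ge b$ replicas, let

$$\mathcal D_bf=\sqrt N\,\nabla_bf+f\Big(\sum_{c=b+1}^kr_{bc}-b\,\bar g_b\Big).$$

From $\nabla_bm(\sigma^c)=N^{-1/2}q_{bc}\,m(\sigma^1)$ we obtain, for $c>b$,

$$\begin{aligned}
&\sqrt N\,\nabla_b\ell=\bar g_b,\qquad \sqrt N\,\nabla_b\log\omega(\sigma^c)=r_{bc},\qquad \sqrt N\,\nabla_bK_c=\mathcal O(N^{-1}),\\
&\sqrt N\,\nabla_by_{1c}=q_{1b}\,y_{1c}+X_1\theta_{bc},\qquad \sqrt N\,\nabla_b\Omega_c(f)=\Omega_c\big(\sqrt N\,\nabla_bf+fr_{bc}\big).
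\end{aligned}\tag{4.1}$$

**Lemma 3.** *Let $f$ be smooth in $\xi$, with $f$ and its gradient of polynomial growth. For every event $A$ of the $M$ snapshots,*

$$\mathbb E\,\Omega\big(1_AU[\eta_bf]\big)=N^{-1/2}\,\mathbb E\,\Omega\Big(1_A\big(U[\mathcal D_bf]+U[f\,r_{b,k+1}]\big)\Big). \tag{4.2}$$

*If $\Omega_cf=0$ for some $b<c\le k$, then $\Omega_c\mathcal D_bf=0$.*

*Proof.* Fix the snapshots and one tuple, say $(1,\dots,k)$. Multiply the vector field $\nabla_b$ by $f\prod_{c\le M}\omega(\sigma^c)$ and by the Gaussian density of $\xi$. The divergence of the product integrates to zero.

The field itself has divergence $Pq_{1b}/\sqrt N$. The Gaussian density contributes $-\sqrt NS_{1b}$. The weights $w(\sigma^c)$ with $c\le b$ contribute $\sqrt N\sum_{c\le b}K_cS_{1c}q_{bc}$. These three terms add up to $-\eta_b$. The normalizations of those $b$ weights contribute $-b\bar g_b/\sqrt N$, and each remaining replica contributes $r_{bc}/\sqrt N$.

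Summing over the tuples and over the snapshots in $A$ gives (4.2). The last claim follows from the last identity in (4.1). ∎

**Definition 8.** Let $F_0,F_1$ be truncated costs with the same $x$, and let $F_t=(1-t)F_0+tF_1$. Along this path $x,u,\chi,\beta_*$ are constant and $1/v_t$ is affine. For large $L$, choose a smooth $\zeta:\mathbb R\to[0,1]$ supported in $[-L,L]$ and equal to $1$ on $[-L+1,L-1]$. The *interpolating probability* of an event $A$ is

$$\mathcal A_N(t)=\mathbb E\big[\zeta(\ell_t)\,\Omega_t(1_A)\big].$$

By Proposition 3(a), $|\mathcal A_N(t)-\mathbb P_{F_t}(A)|\le C/L^2$.

**Proposition 5.** *For fixed $L$, uniformly in $t\in[0,1]$ and in the event $A$,*

$$\frac{d\mathcal A_N}{dt}=\frac{u^2\chi^2s^{3/2}}{2\sqrt2}\;\dot v_t\;\mathbb E\big[\zeta(\ell_t)\,\Omega_t(1_AW^\circ)\big]+o(1). \tag{4.3}$$

*Proof.* We drop $t$ and write $\zeta$ for $\zeta(\ell)$. Write $G\simeq G'$ if $\mathbb E\Omega(1_A(G-G'))\to0$ uniformly in $A$ and $t$. Every term below vanishes when $|\ell|>L$, so it can be discarded as soon as its norm tends to zero.

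Call a function *almost polynomial* if it is within $\mathcal O(N^{-1/2})$ of a polynomial in the off-diagonal variables $\theta_{ab},y_{ab}$, with bounded coefficients that depend only on $\xi$. This class is closed under products and, by Lemma 1(i), under every $\Omega_c$. We shall use the following fact:

$$f\text{ almost polynomial in }k\text{ replicas and }\Omega_kf=0\quad\Longrightarrow\quad\Omega_{\{1,\dots,k-1\}}f=\mathcal O(N^{-1/2}). \tag{4.4}$$

Indeed, this average is a function of $\xi$ plus $\mathcal O(N^{-1/2})$, and applying $\Omega_k$ shows that the function of $\xi$ is itself $\mathcal O(N^{-1/2})$.

*Step 1: the derivative.* Let $\psi=N[(F_1-F_0)(X_1)-(F_1-F_0)(x)]$. Since $F_0'(x)=F_1'(x)$ and $(F_1-F_0)''(x)=\dot v/v^2$,

$$\psi=\frac{\dot v}{2v^2}y_{11}^2+\mathcal O(N^{-1/2}).$$

By Lemma 1(iii) and Laplace's method, $\dot\ell=\Omega(\psi)-\nu_1(\psi)$ has vanishing norm. Hence

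$$\dot{\mathcal A}_N=\mathbb E\big[\zeta\,\Omega(1_AU[\psi-\Omega\psi])\big]+o(1).$$

Put $\tilde\psi=\eta_1^2-\nabla_1\eta_1$. We have

$$\eta_1=-2\sqrt NX_1\varphi'(X_1)+\frac{\alpha N-P}{\sqrt N},\qquad \nabla_1X_1=\frac{2X_1}{\sqrt N}.$$

Taylor's formula gives $\eta_1=(2x/v)y_{11}+\mathcal O(N^{-1/2})$ and

$$\tilde\psi=\frac{4x^2}{v^2}(y_{11}^2-v)+N^{-1/2}p(y_{11})+\mathcal O(N^{-1}),$$

where $p$ is an odd polynomial with bounded coefficients. By Lemma 1(iii), $M\|\Omega\tilde\psi\|=O(MN^{-3/4})\to0$. Also, $\psi-\dot v\tilde\psi/(8x^2)$ is a constant plus $\mathcal O(N^{-1/2})$, so its centred sum over the snapshots has norm $O(\sqrt{M/N})$. Thus

$$\zeta\,U[\psi-\Omega\psi]\simeq\frac{\dot v}{8x^2}\,\zeta\,U[\tilde\psi]. \tag{4.5}$$

*Step 2: eliminating the energies.* Apply (4.2) with $b=1$ and $f=\zeta\eta_1$:

$$\zeta\,U[\tilde\psi]\simeq N^{-1/2}(\zeta'-\zeta)\,U[\bar g_1\eta_1]+N^{-1/2}U[\eta_1\zeta r_{12}].$$

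By Lemma 1(i), $\bar g_1$ is a constant plus $\mathcal O(N^{-1/2})$. Hence $\|\Omega(\bar g_1\eta_1)\|=O(N^{-1/4})$ by Lemma 1(iii). By Lemma 2, the first term on the right has norm $O(\sqrt{M/N}+MN^{-3/4})\to0$.

Apply (4.2) to the second term, with $b=1$ and $f=\zeta r_{12}$. By (4.1), $\mathcal D_1f$ is almost polynomial, and by Lemma 3 it is annihilated by $\Omega_2$. Lemma 2 and (4.4) give

$$N^{-1}\|U[\mathcal D_1f]\|\le CN^{-1}\big(M+M^{3/2}N^{-1/2}\big)\to0.$$

Therefore

$$\zeta\,U[\tilde\psi]\simeq N^{-1}\zeta\,U[r_{12}r_{13}]. \tag{4.6}$$

*Step 3: eliminating the overlaps of the magnetizations.* Consider the quadratic form

$$n_{12}=\theta_{12}\big((1-\beta_*)y_{12}-x\theta_{12}\big).$$

By (3.1), $\mathsf En_{12}=0$. Since $\alpha+\beta_*x=x$, we have $\theta_{12}\eta_2=n_{12}+\mathcal O(N^{-1/2})$. It follows that $\epsilon_1:=\Omega_2(\theta_{12}\eta_2)=\mathcal O(N^{-1/2})$ and that

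$$r_{12}=\sqrt2\,ux\chi\,e^\circ_{12}+u\,n^\circ_{12}+\mathcal O(N^{-1/2}),\qquad n^\circ_{12}=\theta_{12}\eta_2-\epsilon_1+\mathcal O(N^{-1/2}). \tag{4.7}$$

Both remainders are annihilated by $\Omega_2$. If a function $f=\mathcal O(N^{-1/2})$ of three replicas is annihilated by $\Omega_2$ and $\Omega_3$, Lemma 2 gives $N^{-1}\|U[f]\|=O(M^2N^{-3/2})$. So the remainders in (4.7) can be dropped inside (4.6).

We claim that for every quadratic form $h$,

$$N^{-1}\zeta\,U[n^\circ_{12}h^\circ_{13}]\simeq0. \tag{4.8}$$

Substitute the second identity in (4.7). By Lemmas 1(ii) and 2, the term containing $\epsilon_1$ has norm at most

$$\frac MN\|U[\epsilon_1h^\circ_{12}]\|=O\big(M^2N^{-3/2}+M^{5/2}N^{-2}\big).$$

To the other term apply (4.2) with $b=2$ and $f=\zeta\theta_{12}h^\circ_{13}$. It becomes

$$N^{-3/2}U[\mathcal D_2f]+N^{-3/2}U[fr_{24}].$$

The function $\mathcal D_2f$ is almost polynomial and annihilated by $\Omega_3$. By Lemma 2 and (4.4), the first summand has norm $O(M^2N^{-3/2}+M^{5/2}N^{-2})$.

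The function $fr_{24}$ is annihilated by $\Omega_3$ and $\Omega_4$. Lemma 1(i) gives $\Omega_2(\theta_{12}r_{24})=\mathcal O(N^{-1/2})$. By Lemma 1(ii), averaging over $\sigma^1$ against $h^\circ_{13}$ gains another factor $N^{-1/2}$. Thus $\|\Omega_T(fr_{24})\|=O(N^{-|T|/2})$ for $T\subseteq\{1,2\}$, and the second summand has norm $O(M^2N^{-3/2})$. This proves (4.8).

Combining (4.6)–(4.8) and using the symmetry between labels $2$ and $3$,

$$\zeta\,U[\tilde\psi]\simeq2u^2x^2\chi^2N^{-1}\zeta\,U[e^\circ_{12}e^\circ_{13}]\simeq2\sqrt2\,u^2x^2\chi^2s^{3/2}\,\zeta\,W^\circ .$$

Together with (4.5), this gives (4.3). ∎

**Remark 2.** The coefficient in (4.3) is exactly the $t$-derivative of the mean $ds^{3/2}/\sqrt2$ in Proposition 4. The first comes from integration by parts and the second from the quartic terms of $\Psi^*$. Their agreement is what makes the next theorem sharp.

## 5. Detection threshold, estimation and criticality

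**Theorem 2.** *Let $F_0,F_1$ be ergodic costs with the same $x$ and with parameters $v_0,v_1$. Put*

$$\gamma=\frac{u^2\chi^2\,|v_1-v_0|}{2\sqrt2}.$$

*If $M/N^{2/3}\to s\in[0,\infty)$, then*

$$d_{\rm TV}(\mathbb P_{F_0},\mathbb P_{F_1})\longrightarrow2\Phi\big(\tfrac12\gamma s^{3/2}\big)-1. \tag{5.1}$$

*If $M/N^{2/3}\to\infty$ and $v_0\ne v_1$, the distance tends to $1$.*

*Moreover, for $0<s<\infty$, any events $A_N$ with $\mathbb P_{F_0}(A_N)\to p$ satisfy*

$$\limsup_N\mathbb P_{F_1}(A_N)\le\Phi\big(\Phi^{-1}(p)+\gamma s^{3/2}\big). \tag{5.2}$$

*For each $p\in(0,1)$, a test that compares $W$ with a constant attains this bound.*

*Proof.* Let $0<s<\infty$, and let $\mu_t=d_ts^{3/2}/\sqrt2$, where $d_t$ is the constant (3.5) for $F_t$. This function is monotone, and $|\mu_1-\mu_0|=\gamma s^{3/2}$. By Proposition 4, $W$ is asymptotically $\mathcal N(\mu_0,1)$ under $F_0$ and $\mathcal N(\mu_1,1)$ under $F_1$. This proves the last claim and the lower bound in (5.1).

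We now prove (5.2). For every real $z$,

$$\pm1_AW^\circ\le z1_A+(\pm W^\circ-z)_+ .$$

By Proposition 4, the law of $W^\circ$ under $\mathbb E[\zeta\,\Omega(\cdot)]/\mathbb E\zeta$ converges to that of a standard Gaussian $G$ in the Wasserstein-1 distance, uniformly in $t$. Hence

$$\big|\mathbb E[\zeta\,\Omega(1_AW^\circ)]\big|\le\inf_z\big\{z\mathcal A_N+\mathsf E(G-z)_+\big\}+o(1)=\mathcal I(\mathcal A_N)+o(1),$$

where $\mathcal I=\Phi'\circ\Phi^{-1}$ and $\mathcal I(0)=\mathcal I(1)=0$. Proposition 5 now gives

$$|\dot{\mathcal A}_N|\le|\dot\mu_t|\,\mathcal I(\mathcal A_N)+o(1).$$

Take $A=A_N$. By the Arzelà–Ascoli theorem, every subsequence has a further subsequence along which $\mathcal A_N$ converges uniformly to a Lipschitz function $\mathcal A$. The limit satisfies $|\dot{\mathcal A}|\le|\dot\mu_t|\,\mathcal I(\mathcal A)$ almost everywhere. Wherever $0<\mathcal A<1$, the derivative of $\Phi^{-1}(\mathcal A)$ is therefore at most $|\dot\mu_t|$ in absolute value. So $\mathcal A$ is identically $0$, identically $1$, or stays in $(0,1)$. In each case

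$$\mathcal A(1)\le\Phi\big(\Phi^{-1}(\mathcal A(0))+\gamma s^{3/2}\big).$$

The right-hand side is continuous in $\mathcal A(0)\in[0,1]$, so letting $L\to\infty$ gives (5.2).

The upper bound in (5.1) follows by passing to subsequences, since

$$\max_p\big[\Phi(\Phi^{-1}(p)+\mu)-p\big]=2\Phi(\mu/2)-1\qquad(\mu\ge0).$$

The cases $s=0$ and $s=\infty$ follow because the distance is nondecreasing in $M$. ∎

Inserting (2.1) answers the question of the introduction.

**Corollary 1.** *Let $\alpha,\lambda>0$ and $0<\beta<\beta_c$. With unknown patterns, the relativistic network and its classical twin are asymptotically indistinguishable from $M=o(N^{2/3})$ snapshots. They can be distinguished with vanishing error if and only if $M/N^{2/3}\to\infty$. In between, (5.1) holds with*

$$\gamma=\frac{\kappa(1+u)^2}{\sqrt2\,(1-\kappa)^2}\cdot\frac{\lambda ux}{2+\lambda x(2+u)}. \tag{5.3}$$

The observer does not need to know the parameters in advance. Above the threshold they can be read off the data.

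**Corollary 2.** *Fix $\alpha$. Within the family of ergodic relativistic networks, $(\beta,\lambda)$ can be estimated consistently from $M$ snapshots if $M/N^{2/3}\to\infty$. Otherwise neither $\beta$ nor $\lambda$ can.*

*Proof.* By (2.1), two networks with the same $x$ and different $\lambda$ also have different $\beta$. If $M/N^{2/3}$ is bounded along a subsequence, Theorem 2 keeps their distance away from $1$ along it. This rules out a consistent estimator of either parameter.

Now let $M/N^{2/3}\to\infty$, and discard snapshots so that $M\le N$. Let a bar denote the empirical mean over distinct labels, and put

$$\hat\chi=\overline{\theta_{ab}^2},\qquad \hat d=\frac N{2\hat\chi^2}\Big(\overline{\theta_{ab}^2\theta_{ac}^2}-\hat\chi^2\Big)=\frac{N\chi^2}{\hat\chi^2}\Big(\overline{e_{ab}e_{ac}}-\big(\overline{e_{ab}}\big)^2\Big).$$

For $f=e_{12}$ and $f=e_{12}e_{13}$, Lemma 1(i) and (ii) give $\|\Omega_Tf\|=O(N^{-|T|/2})$ for every proper subset $T$ of the labels. Applying Lemma 2 to $f-\Omega f$,

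$$\|\overline{e_{ab}}-\Omega(e_{12})\|=O(M^{-1}),\qquad \|\overline{e_{ab}e_{ac}}-\Omega(e_{12}e_{13})\|=O(M^{-3/2}). \tag{5.4}$$

By Theorem 1, $(\hat\chi,\hat d)\to(\chi,d)$ in probability. Finally, $\chi$ determines $x$, then $d$ determines $v$, and (2.1) determines $\lambda$ and $\beta$, all continuously. ∎

**Remark 3.** Two neighbouring problems need only $M\to\infty$. If two ergodic costs have different $x$, the first bound in (5.4) shows that $\hat\chi$ separates them. If they have the same $x$ and the patterns are known, then $\overline{y_{aa}^2}\to v$ by Lemma 1(iii). The factor $N^{2/3}$ is therefore due entirely to the patterns being hidden.

**Remark 4.** Taking $v_0=v_1$ in Theorem 2 shows that $O(N^{2/3})$ snapshots distinguish ergodic costs only through $x$ and $F''(x)$. In particular, at this scale the relativistic network cannot be told from its second-order Taylor polynomial at $x$, which has only two-body and four-body interactions.

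**Remark 5.** Detection becomes easier near the critical surface. As $\beta\uparrow\beta_c$, (2.1) gives $1-\kappa\asymp\beta_c-\beta$, so $\gamma\asymp(\beta_c-\beta)^{-2}$. A prescribed error probability then requires $M\asymp(\beta_c-\beta)^{4/3}N^{2/3}$, with the limit $N\to\infty$ taken first.

## 6. Conclusions

The analysis in [1] indicates that an ergodic dense network of this class behaves like a pairwise one at a renormalized temperature. We have determined how far this is true for an observer of the neurons. It holds in total variation for the joint law of any $o(N^{2/3})$ replicas. It fails at the scale $N^{2/3}$, where the curvature of the cost shifts one asymptotically Gaussian statistic and no test does better than thresholding it.

Our proofs use Gaussian patterns, both in the Wishart density (3.3) and in the integration by parts (4.2). We expect the same exponent for Boolean patterns, but have not proved it. The detection result compares networks of the form $F(\sum_\mu m_\mu^2)$ at equal load, and does not address arbitrary pairwise couplings. The critical surface itself, and the spin-glass and retrieval phases, also remain open.

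## Appendix A. From annealed to quenched estimates

Here we prove Proposition 3. The cost is truncated, and $\bar\kappa=(\bar x-\alpha)^2/\alpha<1$.

Let $V\subseteq\mathbb R^N$ be a subspace, let $\sigma_V$ be the orthogonal projection of $\sigma$ on $V$, and put $\rho=|\sigma_V|^2/N$. Linearizing the square with a Gaussian vector in $V$ and using $\cosh t\le e^{t^2/2}$ gives

$$2^{-N}\sum_\sigma e^{\kappa'N\rho/2}\le(1-\kappa')^{-\dim V/2}\qquad(0\le\kappa'<1). \tag{A.1}$$

**Lemma 4.** *On the event $|\xi\sigma_V|^2\le N^2\rho\,\bar x$,*

$$\mathbb E\big[w(\sigma)\,\big|\,\xi|_V\big]\le CN\,e^{\bar\kappa N\rho/2}\,\mathbb Ew .$$

*Proof.* Conditionally on $\xi|_V$, the vector $\xi\sigma/\sqrt N$ is Gaussian with covariance $(1-\rho)I$, and its mean has squared norm at most $N\rho\bar x$. For $x'=\alpha(1+u')\in[\underline x,\bar x]$, put $a=1+u'(1-\rho)$ and $h=u'\rho/a$. The conditional mean of $\exp(u'NX/(2a))$ is at most $a^{P/2}e^{u'N\rho\bar x/2}$. Since $1+u'=a(1+h)$, Markov's inequality gives

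$$\begin{aligned}
\frac2N\log\mathbb P\big(X\ge x'\,\big|\,\xi|_V\big)&\le\alpha\log a+u'\rho\bar x-\frac{u'x'}a\\
&=-2J(x')+u'(\bar x-\alpha)\rho+\alpha\big[h(1-u'\rho)-\log(1+h)\big].
\end{aligned}$$

The bracket is nonpositive, because $0\le h\le u'\rho$ and $\log(1+h)\ge h(1-h)$. Also $u'(\bar x-\alpha)\le\bar\kappa$.

Now cut $[\underline x,\bar x]$ into $O(N)$ intervals of length at most $1/N$, and use $F-J\le\varphi(x)$ on each. Outside $[\underline x,\bar x]$ we have $w=e^{NF_\infty}\le C\,\mathbb Ew$. ∎

**Lemma 5.** *Let $\Gamma=\min(|\mathbf z|^2,N)$ for two replicas. There is $c>0$ such that $\nu_2\big((1+|\mathbf z|^p)e^{c\Gamma}\big)\le C_p$ for every $p$.*

*Proof.* In a small fixed neighbourhood of $(I,xI)$, the proof of Proposition 2 bounds the density by a constant times a Gaussian in $\mathbf z$. This region contributes $O(1)$ for small $c$.

Since $\hat Z\le e^{CN}$, the chi-square tail makes the region $\max_aX_a>C'$ negligible when $C'$ is large. Elsewhere $|\mathbf z|=O(\sqrt N)$. It therefore suffices to show that the complement of the neighbourhood has exponentially small $\nu_2$-mass. We cover it by three regions.

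- *Some $X_a$ lies outside $[\underline x,\bar x]$.* The mass is at most $2e^{NF_\infty}/\mathbb Ew$.
- *Both $X_a$ lie inside, and $|q_{12}|>\varepsilon$.* Apply Lemma 4 with $V$ spanned by $\sigma^1$, so that $\rho=q_{12}^2$. Then (A.1) with $\kappa'\in(\bar\kappa,1)$ bounds the mass by $CNe^{-(\kappa'-\bar\kappa)N\varepsilon^2/2}$.
- *Both $X_a$ lie inside, and $|q_{12}|\le\varepsilon$.* Up to a constant,
$$\Psi(I,S)=\varphi(X_1)+\varphi(X_2)+\frac\alpha2\log\Big(1-\frac{S_{12}^2}{X_1X_2}\Big),$$
which has its unique maximum at $S=xI$. The difference $\Psi(Q,S)-\Psi(I,S)$ is uniformly $O(\varepsilon)$. For small $\varepsilon$, (3.3) gives exponentially small mass outside the neighbourhood. ∎

*Proof of Proposition 3.* (a) Since $F'$ vanishes outside $[\underline x,\bar x]$,

$$|\nabla_\xi\ell|^2=\Omega\big(4F'(X_1)F'(X_2)\,y_{12}\theta_{12}\big)\le C\,\Omega(\Gamma).$$

Jensen's inequality gives $c\,\Omega(\Gamma)\le\log\big(\hat Z^2\Omega(e^{c\Gamma})\big)-2\ell$. By Lemma 5 and the Gaussian Poincaré inequality,

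$${\rm Var}\,\ell\le C(1+\mathbb E|\ell|).$$

Lemma 5 also gives $\mathbb E\hat Z^2\le C$. The Paley–Zygmund and Markov inequalities then show that $|\ell|\le C$ with probability bounded away from zero. Hence $(\mathbb E\ell)^2\le C(1+{\rm Var}\,\ell)$. Together these bounds give $\mathbb E\ell^2\le C\big(1+(\mathbb E\ell^2)^{1/2}\big)$, which proves (a).

(b) Each coordinate of $\mathbf z$ involves at most two replicas, and $\langle f\rangle_L\le e^{2L}\nu_2(f)$ for $f\ge0$. Apply Lemma 5.

(c) Let $\mathcal G=\{\ell\le(\log N)^{3/2}\}$. Since $\Omega(\Pi)\ge0$, we have $\langle\Pi\rangle_L\le e^{nL}\nu_n(\Pi1_{\mathcal G})$ for large $N$. It remains to replace $1_{\mathcal G}$ by $1_{B_n}$.

On $B_n^c$, choose a pair of replicas at which $|\mathbf z|_\infty$ is attained. Lemma 5 gives

$$\nu_n\big(|\Pi|1_{\mathcal G}1_{B_n^c}\big)\le N^Ce^{(n-2)(\log N)^{3/2}}e^{-c(\log N)^2}=O(N^{-\infty}).$$

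For the other difference,

$$\nu_n\big(|\Pi|1_{\mathcal G^c}1_{B_n}\big)\le N^Ce^{-(\log N)^{3/2}}\,\nu_n(\hat Z1_{B_n}).$$

Let $V$ be the span of $\sigma^1,\dots,\sigma^n$. The event $B_n$ and the weights $w(\sigma^a)$ depend on $\xi$ only through $\xi|_V$. On $B_n$ we have $S\le\bar xQ$ as matrices for large $N$, so the hypothesis of Lemma 4 holds for every $\sigma$. With (A.1), this gives $\mathbb E[\hat Z\mid\xi|_V]\le CN$ on $B_n$. Hence $\nu_n(\hat Z1_{B_n})\le CN\nu_n(1_{B_n})=O(N)$ by Proposition 2, and this difference is also $O(N^{-\infty})$.

(d) Let $w$ and $\tilde w$ be the weights of the original cost and of its truncation, and let $\tilde Z=\sum_\sigma\tilde w$. The weights agree when $X$ is near $x$, so Laplace's method gives

$$\mathbb E\sum_\sigma|w-\tilde w|\le e^{-3cN}\,\mathbb E\tilde Z$$

for some $c>0$ and all large $N$. The total variation distance between the two Gibbs measures is at most $\sum_\sigma|w-\tilde w|/\tilde Z$. Markov's inequality and (a) finish the proof. ∎
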